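# Near-Optimal Rates for Spectral Clipping under Spikes of Arbitrary Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Semenov and Stich (2026) proved that momentum SGD with spectral clipping and weight decay minimizes a regularized convex loss over the spectral-norm ball. Their bound has two limitations: (i) it decays only as $K^{-1/3}$ in the number of steps; (ii) it grows linearly with the size of low-rank noise spikes. We remove both. In addition to noise of variance $\sigma^2$, we allow *every* stochastic gradient to carry a spike of arbitrary magnitude, provided that its singular subspaces are spread out. For symmetric noise, a centered pre-clipping step followed by their update has last-iterate error
$$\frac{2C_f}{K+1}+\tilde O\Bigl(\min\Bigl\{\frac{\sigma^2}{bT},\frac{D_F\sigma}{\sqrt T}\Bigr\}\Bigr).$$
Here $T$ is the number of samples, $C_f$ the curvature constant, $b$ the regularization strength and $D_F$ the diameter. The bound involves neither the rank nor any moment of the spikes. Its noise term matches the lower bound for spike-free noise up to a logarithm. Without symmetry, we determine the optimal error floor up to a constant. The main tool is a perturbation inequality for spectral clipping that does not depend on the size of the spike.

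## 1. Introduction

Optimizers that act on singular values have become common in language model training. SPECTRA (Jiang et al., 2026) is a simple example. It clips the singular values of the update (*post-clipping*) and, optionally, those of the raw gradient (*pre-clipping*). Its main guarantee views post-clipping as a composite Frank-Wolfe method and gives a rate of $K^{-1/3}$ for convex losses.

However, this guarantee leaves two gaps. First, the rate is slower than the optimal rates of stochastic convex optimization. Second, it shows no benefit of clipping against low-rank spikes. A spike of rank $r$ and height $\ell$ enters the bound through its full variance $r\ell^2$. Pre-clipping lowers this variance but introduces a bias, whose analysis Jiang et al. leave open (their Appendix E.2). General-purpose optimal methods close the first gap, but they also pay for $r\ell^2$.

**Contributions.** We close both gaps with one method.

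**1) Rates Independent of the Spikes.** For symmetric noise, we obtain the optimal spike-free noise term up to a logarithm (Theorem 4.3). The spikes may have no finite moment, and their rank may be a constant fraction of the dimension. In the spike model of Jiang et al., the sample complexity drops from order $r^{3/2}\ell^3\epsilon^{-3}$ to $\tilde O(\epsilon^{-1})$, and symmetry is not needed.

**2) Stability of Centered Clipping.** Clipping a group of gradients around a common center recovers the signal up to a constant multiple of the remaining noise. The constant does not depend on the dimension, the rank or the magnitude (Lemma 4.1).

**3) Matching Lower Bounds.** Without symmetry, an error floor is unavoidable (Proposition 4.4). A trimming estimator attains this floor up to a constant.

**4) Non-convex Losses.** In the same spike model, single-sample SGD with spectral clipping reaches expected gradient norm $\epsilon$ in order $\epsilon^{-2}$ steps. The previous bound was of order $\epsilon^{-4}$ (Theorem 5.2).

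**Notations.** Matrices lie in $\mathbb R^{m\times n}$, and $q:=\min(m,n)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$-th largest singular value is $\sigma_i(\cdot)$. For an orthogonal projector $P$, we put $P^\perp:=I-P$. For matrices $H_1,\dots,H_s$, we write
$$\operatorname{avg}H_j:=\frac1s\sum_jH_j,\qquad \operatorname{rms}(H_j):=\Bigl(\frac1s\sum_j\|H_j\|_F^2\Bigr)^{1/2}.$$

The closest work is compared with each result below. Appendix A gives further background, and the proofs follow it.

## 2. Preliminaries and Setup

Let $f$ be convex and differentiable, and let $b\ge0$. We consider
$$F^\star:=\min_{X\in Q}\Bigl\{F(X):=f(X)+\frac b2\|X\|_F^2\Bigr\},\qquad Q:=\{X:\|X\|_2\le D_2\}.\tag{1}$$
The Frobenius diameter of $Q$ is $D_F=2\sqrt q\,D_2$. We put $F_{\rm osc}:=\max_QF-F^\star$. The curvature constant $C_f$ is the least number such that
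$$f(X+\gamma(V-X))\le f(X)+\gamma\langle\nabla f(X),V-X\rangle+\frac{\gamma^2}2C_f$$
for all $X,V\in Q$ and $\gamma\in[0,1]$.

**Spectral Clipping.** The operator $\operatorname{clip}_c$ replaces each singular value $\sigma_i$ by $\min(\sigma_i,c)$. It is the Frobenius projection onto the spectral ball of radius $c$. Given $X_0\in Q$ and gradient estimates $\hat g_k$ at $X_k$, the update of Jiang et al. is
$$X_{k+1}=(1-\lambda\eta_k)X_k-\alpha\eta_k\operatorname{clip}_c(M_k),\qquad M_{k+1}=(1-\beta_k)M_k+\beta_k\hat g_{k+1},\tag{2}$$
with $M_0=\hat g_0$ and weight decay $\lambda>0$.

**The Known Guarantee.** Let $\hat g_k$ be the mean of $B$ unbiased samples of variance $\sigma^2$. Theorem 3.4 of Jiang et al. bounds $\mathbb E[F(X_K)-F^\star]$ by
$$\frac{2C_f}{K+1}+\frac{D_F\sigma}{\sqrt B}\qquad\text{or}\qquad\frac{2C_f}{K+1}+\frac{12.4L_FD_F^2+6.2D_F\sigma/\sqrt B}{K^{1/3}},\tag{3}$$
depending on the momentum. The second bound requires $\nabla f$ to be $L_F$-Lipschitz.

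They model spikes separately, by
$$g(X)=\nabla f(X)+\ell\,UV^T.\tag{4}$$
Here $U$ and $V$ are independent, have mean zero and have $r$ orthonormal columns. They satisfy $\mathbb E[UU^T]\preceq\frac{\kappa r}mI$ and $\mathbb E[VV^T]\preceq\frac{\kappa r}nI$. Their analysis of pre-clipping requires $25\kappa r^2\le q$.

**A More General Noise Model.** We allow both kinds of noise at once.

**Assumption 2.1.** Each oracle call at $X$ uses fresh randomness and returns $g=\nabla f(X)+\xi+N$. For some $\sigma>0$ and $\delta\ge0$,
$$\mathbb E[\xi]=0,\qquad\mathbb E\|\xi\|_F^2\le\sigma^2,\qquad\mathbb E[P]\preceq\delta I,\qquad\mathbb E[R]\preceq\delta I,$$
where $P$ and $R$ are the orthogonal projectors onto the column and row spaces of $N$. The noise is *symmetric* if $(\xi,N)$ and $(-\xi,-N)$ have the same law.

The spike $N$ may be arbitrarily large and may depend on $\xi$. Their joint law may depend on $X$. Bounded variance is the case $\delta=0$, and model (4) is the case $\xi=0$, $\delta=\kappa r/q$. We will need $\delta\le1/25$. For $\kappa=1$ this permits rank $q/25$, whereas $25\kappa r^2\le q$ permits rank $\sqrt q/5$.

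## 3. Post-Spectral Clipping: Matching Momentum to Weight Decay

We first sharpen the analysis of (2) for a general gradient estimate. For $\mu>0$, we use
$$\lambda\eta_k=\frac2{k+2},\qquad\beta_k=\frac2{k+3},\qquad\alpha=\frac\lambda\mu,\qquad c=\mu D_2.\tag{5}$$
When $\mu=b$, only $\beta_k$ differs from the choice of Jiang et al. For $x>0$, define
$$\mathcal E(x):=\min\Bigl\{\frac xb,\;D_F\sqrt{\frac x2}\Bigr\},\qquad\mu(x):=\max\Bigl\{b,\frac{\sqrt{8x}}{D_F}\Bigr\},$$
with $x/0=\infty$. We write $\mathbb E_k$ for expectation given the history before $\hat g_k$ is drawn.

**Theorem 3.1.** *Suppose that for all $k$,*
$$\mathbb E_k\|\hat g_k-\nabla f(X_k)\|_F^2\le v,\qquad\|\mathbb E_k\hat g_k-\nabla f(X_k)\|_F\le\omega.$$
*Fix $K\ge1$ and $x>0$, and run (2) with (5) and $\mu=\mu(x)$.*

*(a) If $\omega=0$ and $x\ge\frac{4v}{K+1}$, then $\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\mathcal E(x)$.*

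*(b) If $x\ge\frac{8v}{K+1}+3\omega^2$, then $\mathbb E[F(X_K)-F^\star]\le\frac{4C_f}{K+1}+\mathcal E(x)$.*

Without spikes, part (a) applied to the mini-batch mean gives, for every $B\ge1$,
$$\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\min\Bigl\{\frac{4\sigma^2}{bB(K+1)},\frac{\sqrt2\,D_F\sigma}{\sqrt{B(K+1)}}\Bigr\}.\tag{6}$$
This is no larger than either bound in (3) for every $K\ge1$, and it does not use $L_F$.

**Connection to Dual Averaging.** With (5), the update averages gradients and iterates with the same weights. This scheme goes back to Lan (2013) and Nesterov and Shikhman (2015). Kungurtsev and Shikhman (2021) give a stochastic composite version, and Pethick et al. (2026) relate it to modern optimizers. Theorem 3.1 adapts this known technique to the constant $C_f$ and to biased estimates. The new ideas of this paper are in the next two sections.

## 4. Robustness to Spikes of Arbitrary Magnitude

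### 4.1 Centered Spectral Clipping

Clipping the raw gradient leaves a bias even when the spikes are easy to detect. As $\ell\to\infty$, the projection $\operatorname{clip}_c(G+\ell UV^T)$ tends to the point nearest to $G$ on the face of the ball exposed by $UV^T$. For $c\ge\|G\|_2$, this point is $cUV^T+P^\perp GR^\perp$. In model (4), its mean is $(I-\mathbb EP)\,G\,(I-\mathbb ER)$. The gradient of $f$ need not vanish at the solution of (1), so this bias can persist there.

We therefore clip *residuals* around a running center, as Karimireddy et al. (2021) do in the Euclidean norm.

> **Algorithm 1 (Centered spectral clipping).** Input: $g_1,\dots,g_s$ and $\tau>0$.
> 1. Set $Z=\operatorname{avg}g_j$.
> 2. Compute $S=\operatorname{avg}\operatorname{clip}_\tau(g_j-Z)$.
> 3. If $\|S\|_2\le\tau/25$, return $Z$. Otherwise replace $Z$ by $Z+S$ and go to step 2.

Write $g_j=G+\xi_j+N_j$, and let $P_j,R_j$ be the projectors of $N_j$. We call the group **$\nu$-good** if $\operatorname{avg}P_j\preceq\nu I$ and $\operatorname{avg}R_j\preceq\nu I$.

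**Lemma 4.1.** *Algorithm 1 terminates on every input. If the group is $\frac1{16}$-good, then every $Z$ that passes the test in step 3 satisfies*
$$\|Z-G\|_F\le12\operatorname{rms}(\xi_j)+4\sqrt q\,\tau.$$

The lemma is deterministic, and every sample may be arbitrarily far from $G$. The last term can be made as small as desired by lowering $\tau$.

For small $\tau$, the algorithm approximates a median in the nuclear norm. Pairing its optimality condition with the error $G-Z$ controls only nuclear norms, and converting these to Frobenius norms loses a factor $\sqrt q$. Our proof pairs it with the matrix obtained by *squaring* the singular values of the error, which avoids this loss.

### 4.2 Spectral Trimming

For symmetric noise, the error of Algorithm 1 is also symmetric, so it averages out over iterations. For asymmetric noise, we need an estimate that stays closer to the spike-free sample mean. We use a matrix-weighted analogue of least trimmed squares (Rousseeuw, 1984).

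> **Algorithm 2 (Spectral trimming).** Input: $g_1,\dots,g_s$, $\nu\in(0,\frac1{16}]$ and $\sigma>0$.
> 1. Set $Z=\operatorname{avg}g_j$.
> 2. Put $Y_j=g_j-Z$. Minimize $\sum_j\langle Y_j,W_jY_j\rangle$ subject to $0\preceq W_j\preceq I$ and $\operatorname{avg}W_j\succeq(1-\nu)I$, taking the minimizer of least norm.
> 3. Compute $S=\operatorname{avg}W_jY_j$. If $\|S\|_F\le\sqrt\nu\,\sigma$, return $Z$. Otherwise replace $Z$ by $Z+S$ and go to step 2.

**Lemma 4.2.** *Algorithm 2 terminates on every input. On a $\nu$-good group, its output satisfies*
$$\|Z-G-\operatorname{avg}\xi_j\|_F\le\sqrt\nu\,\bigl(12\operatorname{rms}(\xi_j)+4\sigma\bigr).$$

### 4.3 Convergence Guarantees

At iteration $k$, we draw $B=hs$ samples at $X_k$ and split them into $h$ groups of size $s$. We apply Algorithm 1 or 2 to each group and let $\hat g_k$ be the mean of the $h$ outputs. After $K$ iterations, the method has used $T=BK$ samples.

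**Theorem 4.3 (Main result).** *Let $f$ be convex, and let Assumption 2.1 hold with $\delta\le1/25$. Fix $K,h\ge1$ and $\rho\in(0,1)$. Put $\Lambda:=\log\bigl((m+n)hK/\rho\bigr)$ and take $s\ge200\Lambda$. Run (2) with (5) and $\mu=\mu(x)$, where $x$ is given below.*

*(a) If the noise is symmetric, Algorithm 1 with $\tau=\sigma/\sqrt q$ gives*
$$\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\mathcal E(x)+\rho F_{\rm osc},\qquad x=\frac{1024\,s\,\sigma^2}T.$$

*(b) If $\xi=0$, with no symmetry assumed, Algorithm 1 with any $\tau>0$ gives*
$$\mathbb E[F(X_K)-F^\star]\le\frac{4C_f}{K+1}+\mathcal E(x)+\rho F_{\rm osc},\qquad x=112\,q\tau^2.$$

*(c) With no further assumption, Algorithm 2 with $\nu=1.3\,\delta+2\Lambda/s$ gives the bound in (b) with $x=2000\,\nu\sigma^2$.*

The parameter $\rho$ enters the group size only through a logarithm. Taking $s=\lceil200\Lambda\rceil$, part (a) reaches accuracy $\epsilon$ with
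$$\tilde O\Bigl(1+\frac{C_f}\epsilon+\min\Bigl\{\frac{\sigma^2}{b\epsilon},\frac{D_F^2\sigma^2}{\epsilon^2}\Bigr\}\Bigr)$$
samples. The hidden logarithm does not involve the spikes. In part (b), a small enough $\tau$ gives $\tilde O(1+C_f/\epsilon)$ samples.

**Proposition 4.4.** *Consider any method that makes $T$ oracle calls and returns $\hat X\in Q$.*

*(a) There are a linear $f$ and a symmetric oracle satisfying Assumption 2.1 with $N=0$ such that $\mathbb E[F(\hat X)-F^\star]\ge\frac1{64}\mathcal E(\sigma^2/T)$.*

*(b) For each $\delta\in(0,1)$, there are a linear $f$ and an oracle satisfying Assumption 2.1 such that $\mathbb E[F(\hat X)-F^\star]\ge\frac18\mathcal E(\delta\sigma^2)$.*

Part (a) is the classical two-point bound. It shows that the noise term is optimal up to a constant in (6), and up to a factor $O(\Lambda)$ in Theorem 4.3(a). Part (b) shows that symmetry cannot simply be dropped. It also shows that the floor in Theorem 4.3(c) is optimal up to a constant once $s\ge\Lambda/\delta$.

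**Comparisons.** In model (4), Jiang et al. obtain a complexity of $O\bigl((L_F^3D_F^6+D_F^3r^{3/2}\ell^3)/\epsilon^3\bigr)$. Theorem 4.3(b) replaces it by $\tilde O(C_f/\epsilon)$ whenever $25\kappa r\le q$.

When both kinds of noise are present, the optimal methods for bounded variance (Ghadimi and Lan, 2012) have a noise term of order $\mathcal E\bigl((\sigma^2+r\ell^2)/T\bigr)$. Heavy-tailed analyses do not remove $\ell$, because $\|N\|_F=\sqrt r\,\ell$ in every sample. Guarantees for a small fraction of outliers do not apply, for the same reason. To our knowledge, Theorem 4.3 is the first convergence guarantee for (1) that is uniform in $\ell$.

We do not claim that the term $C_f/K$ is optimal. Accelerated methods have a smaller deterministic term when $L_FD_F^2\ll KC_f$.

**Remark 4.5 (Group size).** If $0<\delta<1/(16e)$, parts (a) and (b) already hold for $s\ge16\Lambda/\log\frac1{16e\delta}$. Thus a constant $s$ suffices when $\delta$ is polynomially small in $q$ and $(m+n)hK/\rho$ is polynomial in $q$. The logarithmic loss then disappears.

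**Remark 4.6 (Inner cost).** Our bounds count stochastic gradients. The inner loops use no new samples, but their length can grow with the magnitude of the spikes. Algorithm 2 also solves a semidefinite program in each pass.

## 5. Single-Sample Pre-Clipping for Non-convex Losses

For unconstrained problems, the gradient vanishes at stationary points and centering is unnecessary. Consider the method $X_{k+1}=X_k-\eta\operatorname{clip}_c(g(X_k))$ in model (4). We measure progress by the spectral Huber function
$$\Phi_c(Y):=\max_{\|W\|_2\le c}\Bigl\{\langle W,Y\rangle-\frac12\|W\|_F^2\Bigr\}.$$
In this section, we assume only $\delta=\kappa r/q<1$, and we put $\theta:=(1-\delta)^4$.

**Lemma 5.1.** *Let $N=\ell UV^T$ be as in (4). For every $G$ and all $c,\ell>0$,*
$$\mathbb E\langle G,\operatorname{clip}_c(G+N)\rangle\ge\theta\,\Phi_c(G),\qquad\|\operatorname{clip}_c(G+N)\|_F^2\le rc^2+2\Phi_c(G).$$

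Lemma 4.2 of Jiang et al. requires $c\ge\|G\|_2$ and a large spike. Here $c$ can be as small as the target accuracy.

**Theorem 5.2.** *Let $\nabla f$ be $L_F$-Lipschitz, with $f$ possibly non-convex and $F^0:=f(X_0)-\inf f<\infty$. Let $\hat X_K$ be uniform on $X_0,\dots,X_{K-1}$.*

*(a) With $c=\epsilon$ and $\eta=\theta/(4rL_F)$, we have $\mathbb E\|\nabla f(\hat X_K)\|_F\le\epsilon$ whenever*
$$K\ge\frac{32\,rL_FF^0}{\theta^2\epsilon^2}.$$

*(b) Suppose also that $\|\nabla f\|_2\le M$. With $c=M$ and $\eta=\frac\theta{2L_F}\min\{1,\frac{\epsilon^2}{2rM^2}\}$, we have $\mathbb E\|\nabla f(\hat X_K)\|_F^2\le\epsilon^2$ whenever*
$$K\ge\frac{16L_FF^0}{\theta^2\epsilon^2}\max\Bigl\{1,\frac{2rM^2}{\epsilon^2}\Bigr\}.$$

**Comparisons.** For large $\ell$, Theorem 4.6 of Jiang et al. needs order $r^2M^2L_FF^0/\epsilon^4$ steps for the criterion in (b). Part (b) saves a factor $r$. Part (a) uses the weaker first-moment criterion, needs no gradient bound, and has the same dependence on $\epsilon$ as noiseless gradient descent.

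## 6. Conclusion

Under symmetric noise, centered spectral clipping removes spread-out spikes of any magnitude at a logarithmic cost in samples. Under asymmetric noise, the best achievable error is of order $\mathcal E(\delta\sigma^2)$. Our results are theoretical, and we have not tested the estimators in training. Open questions include: 1) removing the logarithm in all regimes; 2) using one sample per step in problem (1); 3) finding the largest admissible $\delta$; and 4) reducing the constants and the cost of the inner loops.

# Appendix

## A. More Related Work

**Spectral Clipping and Frank-Wolfe.** Yukhimchuk et al. (2026) analyze spectrally clipped SGD on non-convex losses under a moment bound on the noise. Liu et al. (2026) clip the momentum buffer and treat weakly convex losses under bounded variance. Both guarantees depend on a moment of the total noise. The exponent $1/3$ in (3) comes from momentum Frank-Wolfe (Mokhtari et al., 2020). It also appears in the compositional extension of Chayti and Fakhouri (2026).

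**Robust Estimation.** Algorithm 1 computes an approximate matrix version of the estimator of Huber (1964). Minsker (2018) studied spectral M-estimators of this kind under moment assumptions. Geometric medians (Minsker, 2015) are analyzed by showing that most inputs are close to the truth. Lemma 4.1 needs neither condition.

The proof of Lemma 4.2 is a matrix-weighted form of the resilience argument of Steinhardt et al. (2018). Error floors analogous to Proposition 4.4(b) are known when a fraction of the samples is corrupted (Gao et al., 2024).

**Symmetric Noise.** Puchkin et al. (2024) use symmetry to control the bias of median-based gradient estimates, and we borrow this idea. Vukovic and Jakovetic (2026) study medoids under symmetric noise. These methods treat gradients as vectors and do not use low rank.

## B. Useful Lemmas

**Lemma B.1.** *The maximum defining $\Phi_c(Y)$ is attained at $\operatorname{clip}_c(Y)$. The function $\Phi_c$ is convex, and its gradient $\operatorname{clip}_c$ is $1$-Lipschitz. Moreover,*
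$$\Phi_c(Y)=\sum_i\phi_c(\sigma_i(Y)),\qquad\phi_c(t)=\begin{cases}t^2/2,&t\le c,\\ ct-c^2/2,&t>c,\end{cases}$$
*and $\Phi_c(Y)\ge c\|Y\|_F-c^2/2$.*

*Proof.* The maximand equals $\frac12\|Y\|_F^2-\frac12\|W-Y\|_F^2$, so its unique maximizer is the projection $\operatorname{clip}_c(Y)$. Substituting it gives the formula. A maximum of affine functions is convex, and Danskin's theorem identifies the gradient. Projections are $1$-Lipschitz. For the last claim, take $W=cY/\|Y\|_F$ when $Y\ne0$. ∎

**Lemma B.2** (Matrix Chernoff bound; Tropp, 2012). *Let $P_1,\dots,P_s$ be independent $d\times d$ matrices with $0\preceq P_j\preceq I$ and $\mathbb EP_j\preceq\delta I$. For all $\nu,t>0$,*
$$\Pr[\lambda_{\max}(\operatorname{avg}P_j)\ge\nu]\le d\exp\bigl(-st\nu+s\delta(e^t-1)\bigr).$$

**Lemma B.3.** *If $0\preceq A_j\preceq I$ and $\operatorname{avg}A_j\preceq\nu I$, then $\|\operatorname{avg}A_jH_j\|_F\le\sqrt\nu\operatorname{rms}(H_j)$. The same holds for multiplication on the right.*

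*Proof.* Let $\|E\|_F=1$. By Cauchy-Schwarz, $\langle E,\operatorname{avg}A_jH_j\rangle\le\operatorname{rms}(A_jE)\operatorname{rms}(H_j)$. Since $A_j^2\preceq A_j$, we have $\operatorname{rms}(A_jE)^2\le\langle E,(\operatorname{avg}A_j)E\rangle\le\nu$. Transposing gives the second claim. ∎

## C. Analysis of the Gradient Estimators

### C.1 A Perturbation Inequality for Spectral Clipping

The proof below uses residuals of approximate eigenvectors, in the spirit of Davis and Kahan (1970). It needs no spectral gap.

**Lemma C.1.** *Let $\Delta=\sum_{i=1}^qd_iu_iv_i^T$ be an SVD, and put $J:=\sum_id_i^2u_iv_i^T$. Let $P,R$ be orthogonal projectors, and let $N=PNR$. Put $w:=(\|P\Delta\|_F^2+\|\Delta R\|_F^2)^{1/2}$. For every matrix $\xi$ and every $\tau>0$,*
$$\Bigl(\|\Delta\|_F^2-\frac1\tau\langle J,\operatorname{clip}_\tau(\Delta+\xi+N)\rangle\Bigr)^{1/2}\le(1+\sqrt2)\,w+\sqrt2\,\|\xi\|_F+\frac{\sqrt q\,\tau}2.$$

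*Proof.* Let $Y=\Delta+\xi+N$, and define
$$\hat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad\varphi(y)=\max\{-1,\min\{1,y/\tau\}\}.$$
Since $\varphi$ is odd, $\varphi(\hat Y)$ has the same block form as $\hat Y$, with $\operatorname{clip}_\tau(Y)/\tau$ in place of $Y$. Put $\Theta=(I-\varphi(\hat Y))^{1/2}$, so that $\|\Theta\|_2\le\sqrt2$. For the unit vectors $z_i=(u_i;v_i)/\sqrt2$, we have $\|\Theta z_i\|^2=1-u_i^T\operatorname{clip}_\tau(Y)v_i/\tau$. Therefore
$$\|\Delta\|_F^2-\frac1\tau\langle J,\operatorname{clip}_\tau(Y)\rangle=\sum_id_i^2\|\Theta z_i\|^2.\tag{7}$$
Split $z_i=z_i'+z_i''$, where $z_i'=(P^\perp u_i;R^\perp v_i)/\sqrt2$ and $z_i''=(Pu_i;Rv_i)/\sqrt2$.

*The part inside the spike.* From $\|\Theta\|_2^2\le2$,
$$\sum_id_i^2\|\Theta z_i''\|^2\le\sum_id_i^2\bigl(\|Pu_i\|^2+\|Rv_i\|^2\bigr)=w^2.\tag{8}$$

*The part outside the spike.* We claim that for all $d\ge0$ and $y\in\mathbb R$,
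$$d^2(1-\varphi(y))\le2(y-d)^2+\tau^2/4.$$
If $y\ge\tau$, the left side is zero. If $y\le0$, it is at most $2d^2\le2(y-d)^2$. If $y=t\tau$ with $0<t<1$, Cauchy-Schwarz gives $d^2\le\frac{(d-y)^2}{1-t}+\frac{y^2}t$. Hence $(1-t)d^2\le(d-y)^2+t(1-t)\tau^2$, which proves the claim.

Apply the claim to the eigenvalues of $\hat Y$. Since $\|z_i'\|\le1$,
$$d_i^2\|\Theta z_i'\|^2\le2\|(\hat Y-d_iI)z_i'\|^2+\tau^2/4.$$
We have $NR^\perp=0$, $P^\perp N=0$, $d_iu_i=\Delta v_i$ and $d_iv_i=\Delta^Tu_i$. The spike therefore drops out of the residual:
$$\sqrt2\,(\hat Y-d_iI)z_i'=\begin{pmatrix}(P\Delta-\Delta R+\xi R^\perp)\,v_i\\(\Delta R-P\Delta+P^\perp\xi)^Tu_i\end{pmatrix}.$$
Also, $\|P\Delta-\Delta R\|_F^2=w^2-2\|P\Delta R\|_F^2\le w^2$. Summing over the orthonormal families $(u_i)$ and $(v_i)$ yields
$$\sum_id_i^2\|\Theta z_i'\|^2\le2(w+\|\xi\|_F)^2+q\tau^2/4.\tag{9}$$
The lemma follows from (7), (8), (9) and the triangle inequality. ∎

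### C.2 Proof of Lemma 4.1

By Lemma B.1, the function $\Psi(Z)=\frac1s\sum_j\Phi_\tau(g_j-Z)$ is nonnegative and has $1$-Lipschitz gradient $-S$. Each update lowers $\Psi$ by at least $\|S\|_F^2/2>\tau^2/1250$. Hence the algorithm terminates.

Let $Z$ pass the test, and put $\Delta=G-Z$. Then $g_j-Z=\Delta+\xi_j+N_j$. We apply Lemma C.1 to each $j$, with the same matrix $J$. Since $\|J\|_*=\|\Delta\|_F^2$, the test gives $\langle J,S\rangle/\tau\le\|\Delta\|_F^2/25$. Since the group is $\frac1{16}$-good,
$$\frac1s\sum_j\bigl(\|P_j\Delta\|_F^2+\|\Delta R_j\|_F^2\bigr)\le\frac18\|\Delta\|_F^2.$$
Taking the root mean square over $j$ in Lemma C.1 and using Minkowski's inequality, we obtain
$$\sqrt{\frac{24}{25}}\,\|\Delta\|_F\le\frac{1+\sqrt2}{\sqrt8}\|\Delta\|_F+\sqrt2\operatorname{rms}(\xi_j)+\frac{\sqrt q\,\tau}2.$$
The two coefficients of $\|\Delta\|_F$ differ by more than $0.979-0.854=1/8$. The claim follows because $8\sqrt2\le12$. ∎

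### C.3 Proof of Lemma 4.2

Since $\operatorname{avg}W_j\preceq I$, expanding the quadratic form gives
$$\frac1s\sum_j\langle Y_j-S,W_j(Y_j-S)\rangle\le\frac1s\sum_j\langle Y_j,W_jY_j\rangle-\|S\|_F^2.$$
Each update thus lowers the nonnegative optimal value in step 2 by at least $s\nu\sigma^2$. Hence the algorithm terminates.

Let $Z$ be the output, and put $H_j=G-Z+\xi_j$, so that $Y_j=H_j+N_j$. The weights $P_j^\perp$ are feasible in step 2, and $P_j^\perp Y_j=P_j^\perp H_j$. Optimality and $W_j^2\preceq W_j$ therefore give
$$\operatorname{rms}(W_jY_j)\le\operatorname{rms}(H_j).$$
From $Y_jR_j^\perp=H_jR_j^\perp$, we get the identity
$$W_jY_j-H_j=W_jY_jR_j-H_jR_j-(I-W_j)H_jR_j^\perp.$$
We average over $j$ and apply Lemma B.3 to each of the three terms. With $\bar H=\operatorname{avg}H_j$, this gives
$$\|S-\bar H\|_F\le3\sqrt\nu\operatorname{rms}(H_j)\le3\sqrt\nu\,\bigl(\|\bar H\|_F+\operatorname{rms}(\xi_j)\bigr).$$
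The last step uses $H_j-\bar H=\xi_j-\operatorname{avg}\xi_j$, and the fact that centering does not increase the root mean square.

Now $\|S\|_F\le\sqrt\nu\,\sigma$ and $3\sqrt\nu\le3/4$. Hence $\|\bar H\|_F\le\sqrt\nu\,(4\sigma+12\operatorname{rms}(\xi_j))$, which is the claim. ∎

## D. Analysis of Post-Spectral Clipping

### D.1 Proof of Theorem 3.1

Let $\psi=\frac\mu2\|\cdot\|_F^2$ and $F_\mu=f+\psi$, and let $X_\mu$ minimize $F_\mu$ on $Q$. Put
$$a_k=k+1,\qquad A_k=\frac{k(k+1)}2,\qquad\gamma_k=\frac{a_k}{A_{k+1}}=\frac2{k+2}.$$
Since $\beta_k=\gamma_{k+1}$, we have $A_{k+1}M_k=\sum_{i\le k}a_i\hat g_i$. As in Proposition 3.1 of Jiang et al., the update reads
$$V_{k+1}=\operatorname{proj}_Q(-M_k/\mu),\qquad X_{k+1}=(1-\gamma_k)X_k+\gamma_kV_{k+1}.$$
In particular, all iterates lie in $Q$. For $k\ge1$, the point $V_k$ minimizes on $Q$ the $\mu A_k$-strongly convex function
$$p_k(V)=\sum_{i<k}a_i\bigl(\langle\hat g_i,V\rangle+\psi(V)\bigr).$$

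*A pathwise bound.* We have $p_0=0$ and $p_k(V_{k+1})\ge p_k(V_k)$ for $k\ge1$. Telescoping and strong convexity give
$$\sum_{k<K}a_k\bigl(\langle\hat g_k,V_{k+1}\rangle+\psi(V_{k+1})\bigr)\le p_K(V_K)\le p_K(X_\mu)-\frac{\mu A_K}2\|V_K-X_\mu\|_F^2.\tag{10}$$
The definition of $C_f$, convexity of $f$ and $\psi$, and $A_{k+1}\gamma_k^2\le2$ give
$$A_{k+1}F_\mu(X_{k+1})\le A_kF_\mu(X_k)+a_k\bigl[f(X_\mu)+\langle\nabla f(X_k),V_{k+1}-X_\mu\rangle+\psi(V_{k+1})\bigr]+C_f.$$
Define $e_k:=\mathbb E\bigl[F_\mu(X_k)-F_\mu(X_\mu)+\frac\mu2\|V_k-X_\mu\|_F^2\bigr]$. Summing the last display and using (10), we get
$$A_Ke_K\le KC_f+\sum_{k<K}a_k\,\mathbb E\langle\hat g_k-\nabla f(X_k),X_\mu-V_{k+1}\rangle.\tag{11}$$

*The centered noise.* Let $\zeta_k=\hat g_k-\mathbb E_k\hat g_k$. Define $\bar V_{k+1}$ as $V_{k+1}$, but with $\hat g_k$ replaced by $\mathbb E_k\hat g_k$. This point is determined by the history. The weight of $\hat g_k$ in $M_k$ is $\gamma_k$, so $\|V_{k+1}-\bar V_{k+1}\|_F\le\gamma_k\|\zeta_k\|_F/\mu$. Therefore
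$$a_k\mathbb E\langle\zeta_k,X_\mu-V_{k+1}\rangle=a_k\mathbb E\langle\zeta_k,\bar V_{k+1}-V_{k+1}\rangle\le\frac{a_k\gamma_kv}\mu\le\frac{2v}\mu.$$
Put $C=C_f+2v/\mu$. In case (a), (11) now gives
$$e_K\le\frac{2C}{K+1}\le\frac{2C_f}{K+1}+\frac x\mu.$$

*The bias.* In case (b), Young's inequality gives $\omega\,\mathbb E\|V_{k+1}-X_\mu\|_F\le2\omega^2/\mu+e_{k+1}/4$. With $\mu$ fixed, (11) holds for every horizon $t\ge1$. Hence
$$A_te_t\le tC+\frac{2A_t\omega^2}\mu+\frac14\sum_{k=1}^tk\,e_k.$$
The sequence $\bar e_k=\frac{4C}{k+1}+\frac{3\omega^2}\mu$ satisfies the reverse inequality. Since $A_t>t/4$, induction gives $e_t\le\bar e_t$ for all $t$. Thus $e_K\le\frac{4C_f}{K+1}+\frac x\mu$.

*Return to $F$.* Since $\mu\ge b$ and $\|X\|_F\le D_F/2$ on $Q$,
$$\mathbb E[F(X_K)-F^\star]\le e_K+(\mu-b)D_F^2/8.$$
The choice $\mu(x)$ minimizes $x/\mu+(\mu-b)D_F^2/8$ over $\mu\ge b$, so this sum is at most $x/b$. Each of its two terms is also at most $D_F\sqrt{x/8}$. The sum is therefore at most $\mathcal E(x)$. ∎

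### D.2 Proof of Theorem 4.3

Put $\nu=1.3\,\delta+2\Lambda/s$. Then $\nu\le0.052+0.01<1/16$. Apply Lemma B.2 with $t=1/2$ to the column projectors and to the row projectors. Since $e^{1/2}-1\le0.65$, a group fails to be $\nu$-good with conditional probability at most
$$(m+n)\exp\Bigl(-\frac s2(\nu-1.3\,\delta)\Bigr)=(m+n)e^{-\Lambda}=\frac\rho{hK}.$$

Consider an auxiliary run $X_k'$, and write $G=\nabla f(X_k')$. In this run, the output of each group that is not good is replaced. The replacement is $G$ in cases (a) and (b), and $G+\operatorname{avg}\xi_j$ in case (c).

We couple the two runs so that they agree until the first group that is not good. By the union bound, they differ with probability at most $\rho$. Both runs stay in $Q$, so
$$\mathbb E[F(X_K)-F^\star]\le\mathbb E[F(X_K')-F^\star]+\rho F_{\rm osc}.$$
It remains to apply Theorem 3.1 to the auxiliary run. Let $Z'$ be the output of one group after replacement. All expectations below are conditional on the history.

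*(a)* Algorithm 1 commutes with a common translation of its inputs and with their common negation. Hence $Z-G$ is an odd function of $(\xi_j+N_j)_{j\le s}$. Negating the noise does not change any $P_j$ or $R_j$. It follows that $Z'-G=(Z-G)\mathbf 1_{\rm good}$ has a symmetric law. By Lemma 4.1,
$$(\mathbb E\|Z'-G\|_F^2)^{1/2}\le12\sigma+4\sigma=16\sigma.$$
In particular, $Z'$ is integrable and $\mathbb EZ'=G$. The $h$ groups are independent, so we may take $\omega=0$ and $v=256\sigma^2/h$. Then $4v/(K+1)\le1024\,s\sigma^2/T$, and Theorem 3.1(a) applies.

*(b)* Lemma 4.1 gives $\|Z'-G\|_F\le4\sqrt q\,\tau$. We may take $v=\omega^2=16q\tau^2$. Then $8v/(K+1)+3\omega^2\le112\,q\tau^2$, and Theorem 3.1(b) applies.

*(c)* Lemma 4.2 gives $(\mathbb E\|Z'-G-\operatorname{avg}\xi_j\|_F^2)^{1/2}\le16\sqrt\nu\,\sigma$. The matrix $\operatorname{avg}\xi_j$ has mean zero and second moment at most $\sigma^2/s\le\nu\sigma^2$. We may take $\omega^2=256\nu\sigma^2$ and $v=289\nu\sigma^2$. Then $8v/(K+1)+3\omega^2\le2000\,\nu\sigma^2$, and Theorem 3.1(b) applies. ∎

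Cases (a) and (b) only need the groups to be $\frac1{16}$-good. Lemma B.2 with $e^t=1/(16\delta)$ bounds the probability that this fails by $(m+n)(16e\delta)^{s/16}$. This proves Remark 4.5.

### D.3 Proof of Proposition 4.4

Let $E$ be the $m\times n$ diagonal matrix with $q$ diagonal entries equal to $q^{-1/2}$. For $a>0$, consider $f_\pm(X)=\pm a\langle E,X\rangle$. We have $\|E\|_F=1$ and $tE\in Q$ for $|t|\le D_F/2$. For either sign,
$$-F^\star\ge\max_{0\le t\le D_F/2}\Bigl(at-\frac{bt^2}2\Bigr)\ge\frac a2\min\Bigl\{\frac ab,\frac{D_F}2\Bigr\}\ge\frac14\mathcal E(a^2).$$
Let $\mathrm{TV}$ be the total variation distance between the laws of the $T$ answers under the two signs. For at least one sign, $f_\pm(\hat X)\ge0$ with probability at least $(1-\mathrm{TV})/2$. On this event $F(\hat X)\ge0$. For that sign,
$$\mathbb E[F(\hat X)-F^\star]\ge\frac{1-\mathrm{TV}}8\,\mathcal E(a^2).$$

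*(a)* Let $\xi=\sigma zE$ with $z$ standard normal, and let $a=\sigma/(2\sqrt T)$. The Kullback-Leibler divergence is $2Ta^2/\sigma^2=1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. The claim follows from $\mathcal E(x/4)\ge\mathcal E(x)/4$.

*(b)* Let $a=\sqrt\delta\,\sigma$ and $G=\pm aE$. Let $\Pi$ be an $m\times m$ diagonal matrix with independent Bernoulli$(\delta)$ entries. Put
$$\xi=(\Pi/\delta-I)G,\qquad N=-\Pi G/\delta.$$
Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_F^2=a^2(1-\delta)/\delta\le\sigma^2$. Both projectors of $N$ have mean at most $\delta I$. The oracle returns $G+\xi+N=0$ under both signs, so $\mathrm{TV}=0$. ∎

## E. Analysis of Single-Sample Pre-Clipping

### E.1 Proof of Lemma 5.1

Put $G'=P^\perp GR^\perp$. The matrices $\operatorname{clip}_c(N)$ and $\operatorname{clip}_c(G')$ have orthogonal column spaces and orthogonal row spaces. Their sum therefore has spectral norm at most $c$. Using this sum as $W$ in the definition of $\Phi_c(G+N)$ gives
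$$\Phi_c(G+N)\ge\Phi_c(N)+\Phi_c(G')+\langle\operatorname{clip}_c(N),G\rangle.$$
By convexity of $\Phi_c$,
$$\langle G,\operatorname{clip}_c(G+N)\rangle\ge\Phi_c(G+N)-\Phi_c(N)\ge\Phi_c(G')+\langle\operatorname{clip}_c(N),G\rangle.$$
The last term has mean zero, because $\operatorname{clip}_c(N)=\min(c,\ell)UV^T$. Jensen's inequality and the independence of $U$ and $V$ give
$$\mathbb E\,\Phi_c(G')\ge\Phi_c\bigl((I-\mathbb EP)\,G\,(I-\mathbb ER)\bigr).$$
The $i$-th singular value of the matrix on the right is at least $(1-\delta)^2\sigma_i(G)$. The function $\phi_c$ is increasing, and $\phi_c(ty)\ge t^2\phi_c(y)$ for $t\in[0,1]$. This proves the first claim.

For the second claim, the $r$ largest clipped singular values contribute at most $rc^2$. Weyl's inequality gives $\sigma_{i+r}(G+N)\le\sigma_i(G)$. The others therefore contribute at most $\sum_i\min(\sigma_i(G),c)^2\le2\Phi_c(G)$. ∎

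### E.2 Proof of Theorem 5.2

Write $G_k=\nabla f(X_k)$. Both step sizes satisfy $\eta\le\theta/(2L_F)$. Smoothness and Lemma 5.1 give
$$\begin{aligned}\mathbb E_kf(X_{k+1})&\le f(X_k)-\eta\theta\,\Phi_c(G_k)+\frac{L_F\eta^2}2\bigl(rc^2+2\Phi_c(G_k)\bigr)\\&\le f(X_k)-\frac{\eta\theta}2\Phi_c(G_k)+\frac{L_F\eta^2rc^2}2.\end{aligned}$$
Summing over $k<K$ yields
$$\mathbb E\,\Phi_c(\nabla f(\hat X_K))\le\frac{2F^0}{\theta\eta K}+\frac{L_F\eta rc^2}\theta.$$
With the stated parameters, each term on the right is at most $\epsilon^2/4$ in both cases. Part (a) follows from $\Phi_\epsilon(G)\ge\epsilon\|G\|_F-\epsilon^2/2$. Part (b) follows from $\Phi_M(G)=\frac12\|G\|_F^2$, which holds whenever $\|G\|_2\le M$. ∎
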